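# Maxima of U-Processes Without Integrability: Convergence, Consistency and the Uniform Strong Law

Claude

*Autonomous unpublished manuscript*

We study the supremum of a measurable U-process of any fixed order, with no moment, continuity or entropy assumption. We prove that it converges almost surely, possibly to $-\infty$, wherever its upper limit is not $+\infty$. This holds for exchangeable observations, and more generally for averages over increasing finite groups whose increments satisfy a Marcinkiewicz–Zygmund condition. For i.i.d. observations in a standard Borel space, an analytic parameter set and a jointly Borel kernel, we identify the limit. When finite, it is attained by one randomized kernel which the model can approximate on almost every finite sample. Non-randomized kernels give the same supremum if the process is dominated or bounded on both sides, but not in general. In the same setting we deduce necessary and sufficient conditions for the consistency of all approximating maximums when the maximal information is finite. We also extend Talagrand's shattering characterization of Glivenko–Cantelli classes to U-processes of every order.

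*AMS subject classifications.* Primary 60F15, 60G42, 62F12. Secondary 60G09, 60B12.

*Key words and phrases:* U-process, reversed martingale, approximating maximum, upper information function, exchangeable array, adherent kernel, shattering, uniform strong law.

## 1. Introduction

**1.** Let $X_1,X_2,\dots$ be observations in a space $S$, and let $h:S^m\times\Theta_0\to[-\infty,\infty)$ be symmetric in its first $m$ arguments. Write $[n]=\{1,\dots,n\}$, let $e$ denote an $m$-element set of positive integers, and put $X_e=(X_i)_{i\in e}$. The *U-process of order $m$* and its maximum over $B\subset\Theta_0$ are:

$$h_n(\theta)=\binom nm^{-1}\sum_{e\subset[n]}h(X_e,\theta),\qquad h_n^*(B)=\sup_{\theta\in B}h_n(\theta).\tag{1.1}$$

Two basic questions depend on the behavior of $h_n^*(B)$. Do the points which nearly maximize $h_n$ approach the maximum points of its limit? Does $h_n$ converge uniformly?

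Peskir [15], following Hoffmann-Jørgensen [8], reduced the first question to the *upper information function* $\bar H(\theta)=\inf_V\limsup_n h_n^*(V)$, where $V$ runs over the neighborhoods of $\theta$. He evaluated $\bar H$ under integrable domination together with semicontinuity, or under total boundedness in the mean. These conditions are sufficient but not necessary. Without domination the reversed submartingale convergence theorem is unavailable, and it is not even clear that $h_n^*(V)$ has a limit.

**2.** For $m=1$ the consistency problem goes back to Wald [18], and Perlman [14] gave necessary and sufficient conditions under dominance hypotheses. For a single random walk with no moment assumption, Spitzer [16] gave a series test for the drift. Kesten [12] showed that the averages of such a walk either converge in $[-\infty,\infty]$ or oscillate between $-\infty$ and $+\infty$. Talagrand [17] characterized the uniform strong law for $m=1$: the envelope must be integrable, and no set of positive measure may have almost all its finite samples shattered.

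For $m\ge2$, Arcones and Giné [1] characterized the uniform law by random entropies, assuming an integrable envelope; see [4] for exchangeable arrays. But integrability is no longer necessary, even for a single kernel (Giné and Zinn [6]; see also Latała and Zinn [13]). Moreover, shattering by itself no longer destroys the uniform law (Example 5.3).

**3.** We answer both questions for every $m$ without integrability. The first result holds for any exchangeable sequence, provided the suprema are measurable. The others concern i.i.d. observations under the measurability assumptions of Section 3.

- Almost surely, $h_n^*(B)$ either has upper limit $+\infty$ or converges (Theorem 2.3 and Proposition 2.4).
- The upper limit is determined by a series test (Theorem 3.1). A finite limit is the largest strong-law limit of a randomized kernel *adherent* to the model, that is, approximable by the model on almost every finite sample (Theorem 3.2).
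- When the maximal information is finite, consistency fails in exactly two ways. Near a wrong parameter value, either the maximum has upper limit $+\infty$, or some adherent kernel does at least as well as the best parameter (Theorem 4.1).
- For real kernels, uniform convergence to a bounded limit holds if and only if a series converges and no shattered kernel has different limits for its two labels (Theorem 4.2). For $m=1$ this gives Talagrand's criterion for jointly measurable classes.

**4.** The main idea is to fix a maximizer for a very large sample and evaluate it on smaller and smaller random subsamples. This gives a finite martingale, whatever the tails of the kernel. Between successive halvings its increments satisfy the Marcinkiewicz–Zygmund condition. Such a martingale cannot go far down unless it can also go up, so the maximizer stays nearly optimal on all large subsamples. Its weak limit is an exchangeable array, which supplies the adherent kernel.

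Several ingredients are borrowed. The one-sided control of such martingales is due to Gundy [7] and Burkholder and Gundy [3], and Lemma 2.1 is a variant of their estimates. Hypercontractivity was applied to the strong law for U-statistics in [13]. The removal of randomization in Lemma 3.3 is in the spirit of Dvoretzky, Wald and Wolfowitz [5], although here almost sure constraints on samples of all sizes must be preserved.

**5.** Section 2 proves convergence, Section 3 identifies the limit, and Section 4 contains the theorems on consistency and uniform convergence. Section 5 shows that neither finite order nor randomization can be dispensed with.

## 2. Convergence of maxima

**1.** Let $G_1\subset G_2\subset\cdots$ be finite groups whose union acts by measure-preserving maps on a complete probability space $(\Omega,\mathcal F,P)$. Let $\mathcal S_n$ be the $\sigma$-algebra of $G_n$-invariant events, and let $\mathcal S_\infty=\bigcap_n\mathcal S_n$. We write $\mathbf P_n$ and $\mathbf E_n$ for probability and expectation with respect to a uniform element $\sigma$ of $G_n$. Then

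$$Q_n(\omega,A)=\mathbf P_n\{\sigma\omega\in A\}$$

is a version of $P(A\mid\mathcal S_n)$, and it converges a.s. to $P(A\mid\mathcal S_\infty)$.

Given a set $B$ and measurable functions $h(\cdot,\theta):\Omega\to[-\infty,\infty)$ for $\theta\in B$, put:

$$h_n(\omega,\theta)=\mathbf E_n\,h(\sigma\omega,\theta),\qquad h_n^*(\omega)=\sup_{\theta\in B}h_n(\omega,\theta).\tag{2.1}$$

We assume that each $h_n^*$ is measurable. If the $h(\cdot,\theta)$ are integrable, then (2.1) is a family of reversed martingales, but we do not assume this.

Call the family *regular* if there are a constant $\kappa\ge1$ and integers $n'<n$, defined for all large $n$ and tending to infinity, such that

$$(\mathbf E_n d^2)^{1/2}\le\kappa\,\mathbf E_n|d|,\qquad d(\sigma)=h_{n'}(\sigma\omega,\theta)-h_n(\omega,\theta),\tag{2.2}$$

whenever $h_n(\omega,\theta)>-\infty$. This notion is unrelated to the conditional S-regularity of [15].

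**Lemma 2.1**

*Let $(M_t,\mathcal F_t)_{0\le t\le T}$ be a martingale on a finite probability space with $M_0=0$. Let $0=t_0<\dots<t_J=T$ and $d_j=M_{t_j}-M_{t_{j-1}}$. Suppose that*

$$s_j:=E(d_j^2\mid\mathcal F_{t_{j-1}})^{1/2}\le\kappa\,E(|d_j|\mid\mathcal F_{t_{j-1}})\quad\text{for all }j.$$

*There is a constant $C$, depending only on $\kappa$, such that for $0<\varepsilon\le L$:*

$$P\{\max_t|M_t|>L\}\le C\big(\varepsilon/L+P\{\max_tM_t>\varepsilon\}\big).\tag{2.3}$$

*Moreover, if $\max_t|M_t|\le L$ on an event $F$, then for all $t$:*

$$|E(M_t1_F)|\le CL\,P(F^c)^{1/2}.\tag{2.4}$$

**Proof.** Put $\gamma=(4\kappa)^{-2}$. Conditionally on $\mathcal F_{t_{j-1}}$, the mean of $d_j^+$ is half that of $|d_j|$, and hence at least $s_j/2\kappa$. The Cauchy–Schwarz inequality gives:

$$P(d_j\ge s_j/4\kappa\mid\mathcal F_{t_{j-1}})\ge\gamma.\tag{2.5}$$

Let $\tau$ be the first $j\ge0$ such that $j=J$, or $\max_{t\le t_j}|M_t|>L$, or $s_{j+1}>8\kappa L$. Put $N=M_{t_\tau}$ and

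$$A=\{\tau<J,\ \max_{t\le t_\tau}|M_t|\le L\}.$$

On $A$ we have $s_{\tau+1}>8\kappa L$, so $d_{\tau+1}>2L$ with conditional probability at least $\gamma$. Hence $\gamma P(A)\le P\{\max_tM_t>L\}$.

The convex function $\psi(x)=L(L^2+x^2)^{1/2}-L^2$ satisfies $0\le\psi(x)\le L|x|$, and $\psi''\ge1/32$ on $[-3L,3L]$. For $j\le\tau$ we have $|M_{t_{j-1}}|\le L$ and $s_j/4\kappa\le2L$. Taylor's formula, convexity and (2.5) therefore give, on $\{j\le\tau\}$:

$$E\big(\psi(M_{t_j})-\psi(M_{t_{j-1}})\mid\mathcal F_{t_{j-1}}\big)\ge\frac{\gamma}{64}\Big(\frac{s_j}{4\kappa}\Big)^2=\frac{s_j^2}{K},\qquad K=\frac{64}{\gamma^2}.$$

Summing over $j$ and using $EN=0$, we get:

$$EN^2=E\sum_{j\le\tau}s_j^2\le KL\,E|N|=2KL\,EN^+.$$

In particular $\|N\|_2\le KL$.

(2.3): Let $\delta=P\{\max_tM_t>\varepsilon\}$. Then $EN^+\le\varepsilon+\delta^{1/2}\|N\|_2$, so that $EN^2\le4KL\varepsilon+4K^2L^2\delta$. By Doob's inequality for the stopped martingale, the left side of (2.3) is at most $P(A)+EN^2/L^2$. This gives (2.3).

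(2.4): The variable $M_{t\wedge t_\tau}$ has mean zero, so $|E(M_{t\wedge t_\tau}1_F)|\le KL\,P(F^c)^{1/2}$. On $F$ it differs from $M_t$ only on $A$, and by at most $2L$. Since $P(A)\le P(F^c)/\gamma$, the claim follows. □

**Corollary 2.2**

*Let the family (2.1) be regular. For every $k$ there is $k_1>k$ with the following property. Let $n\ge k_1$ and $h_n(\omega,\theta)>-\infty$, and put $\Delta_l(\sigma)=h_l(\sigma\omega,\theta)-h_n(\omega,\theta)$. Then for $0<\varepsilon\le L$:*

$$\mathbf P_n\{\max_{k_1\le l\le n}|\Delta_l|>L\}\le C\big(\varepsilon/L+\mathbf P_n\{\max_{k\le l\le n}\Delta_l>\varepsilon\}\big).\tag{2.6}$$

*If $\max_{k\le l\le n}|\Delta_l|\le L$ on $F\subset G_n$, then:*

$$|\mathbf E_n(\Delta_l1_F)|\le CL\,\mathbf P_n(F^c)^{1/2}\qquad(k_1\le l\le n).\tag{2.7}$$

**Proof.** Choose $k_1$ so that for all $l\ge k_1$ the integer $l'$ is defined and is at least $k$. Follow the chain $n>n'>n''>\cdots$ to its first member $n_*$ below $k_1$. Then $n_*\ge k$.

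The function $h(\sigma\omega,\theta)$ is finite on $G_n$, and $h_l(\sigma\omega,\theta)$ is its conditional expectation given the coset $G_l\sigma$. Thus $M_t=\Delta_{n-t}$, $0\le t\le n-n_*$, is a martingale. By (2.2), applied at the points $\sigma\omega$, it satisfies the hypothesis of Lemma 2.1 along the chain. □

**Theorem 2.3 (Convergence Without Integrability)**

*Let the family (2.1) be regular, and put $H=\limsup_n h_n^*$. Then $h_n^*\to H$ almost surely on $\{H<\infty\}$.*

**Proof.** The variable $H$ is invariant under every $G_n$. There is nothing to prove where $H=-\infty$, so all events below are intersected with $\{|H|<\infty\}$. Fix $0<2\varepsilon\le L$, take $k_1$ from Corollary 2.2, and put:

$$A_k=\{\sup_{l\ge k}h_l^*>H+\varepsilon\},\qquad D_{k,r}=\{\min_{k_1\le l\le r}h_l^*<H-2L\}.$$

If $H(\omega)$ is finite, then for infinitely many $n\ge r$ there is $\theta$ with $h_n(\omega,\theta)>H(\omega)-\varepsilon$. Fix such $n$ and $\theta$. If $\sigma\omega\notin A_k$, then $\Delta_l\le2\varepsilon$ for $k\le l\le n$. If $\sigma\omega\in D_{k,r}$, then $\Delta_l<-L$ for some $l\in[k_1,n]$. Hence (2.6) gives:

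$$Q_n(\omega,D_{k,r})\le C\big(2\varepsilon/L+Q_n(\omega,A_k)\big).$$

Both sides converge a.s. as $n\to\infty$, so the inequality holds for the conditional probabilities given $\mathcal S_\infty$. Integrating and letting $r\to\infty$, we get:

$$P\{\liminf_n h_n^*<H-2L,\ |H|<\infty\}\le C\big(2\varepsilon/L+P(A_k)\big).$$

Now let $k\to\infty$, then $\varepsilon\downarrow0$, and finally $L\downarrow0$. □

**2.** Let $G_n$ be the group of permutations of $[n]$. We say that the family (2.1) has *order $m$* if $h(\sigma\omega,\theta)$ depends on $\sigma$ only through the set $\sigma^{-1}[m]$. This covers (1.1) for an exchangeable sequence in any measurable space, with $(\sigma\omega)_i=\omega_{\sigma^{-1}i}$. It also covers averages of jointly exchangeable arrays indexed by $m$-sets.

**Proposition 2.4**

*Every family of order $m$ is regular. More precisely, there are $\kappa$ and $n_0$, depending only on $m$, such that (2.2) holds whenever $n\ge n_0$ and $n/3\le n'\le2n/3$.*

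**Proof.** Let $f_e$, $e\subset[n]$, be real numbers, and put $\Sigma(A)=\sum_{e\subset A}f_e$. Let $u_l=\binom lm^{-1}\Sigma(A_l)$, where $A_l$ is a uniform $l$-subset of $[n]$. It suffices to show that $\|u_{n'}\|_2\le\kappa\|u_{n'}\|_1$, since $d$ in (2.2) has this form. By Jensen's inequality, $\|u_l\|_1$ and $\|u_l\|_2$ are non-increasing in $l$.

Let $R_p$ contain each point of $[n]$ independently with probability $p$. Expanding in the centered indicators of these points, we find:

$$E\,\Sigma(R_p)^2=\sum_{|J|\le m}p^{2(m-|J|)}\big(p(1-p)\big)^{|J|}\Big(\sum_{e\supset J}f_e\Big)^2.$$

Hence $\|\Sigma(R_{1/4})\|_2\le a:=\|\Sigma(R_{3/4})\|_2$.

Bonami's inequality [2] states that $\|Z\|_4\le3^{r/2}\|Z\|_2$ for a polynomial $Z$ of degree $r$ in independent fair signs. The variable $\Sigma(R_{3/4})$ is such a polynomial with $r\le2m$. By the Paley–Zygmund inequality, $|\Sigma(R_{3/4})|\ge a/2$ with probability at least $\frac9{16}81^{-m}$.

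For $n\ge n_0(m)$ we have $P\{|R_{3/4}|<2n/3\}\le\frac1{16}81^{-m}$ and $P\{n/8\le|R_{1/4}|\le n/3\}\ge\frac12$. Conditioning on the size of the random set, we obtain:

$$\frac a4\,81^{-m}\le\binom nm\|u_{n'}\|_1,\qquad a^2\ge\frac12\binom{\lceil n/8\rceil}{m}^2\|u_{n'}\|_2^2.$$

The ratio of the two binomial coefficients is bounded for large $n$, and the claim follows. □

In particular, for families of order $m$ the constant $C$ in Corollary 2.2 depends only on $m$, and $k_1$ depends only on $m$ and $k$.

## 3. Characterization of the limit

**1.** Throughout Sections 3 and 4 we make the following assumptions. The $X_i$ are i.i.d. with law $\mu$ on a standard Borel space $S$, the set $\Theta_0$ is an analytic subset of a compact metric space $\Theta$, and $h$ in (1.1) is jointly Borel. We work on the completed product space, and we may take $S=[0,1]$.

For analytic $B\subset\Theta_0$ the function $h_n^*(B)$ is universally measurable. By the Hewitt–Savage law,

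$$H(B)=\limsup_n h_n^*(B)$$

is a.s. constant. By Section 2 it is the a.s. limit unless it equals $+\infty$.

**Theorem 3.1**

*Let $B$ be analytic and $c\in\mathbf R$. The event that $h_n^*(B)>c$ for infinitely many $n$ has probability $0$ if*

$$\sum_{n\ge m}\frac1n\,P\{h_n^*(B)>c\}<\infty,\tag{3.1}$$

*and probability $1$ otherwise. Thus $H(B)$ is the infimum of those $c$ which satisfy (3.1).*

**Proof.** Put $A_n=\{h_n^*(B)>c\}$. For large $k$ and $3k/2\le n\le3k$, Proposition 2.4 and (2.5) show that $Q_n(\cdot,A_k)\ge\gamma$ on $A_n$. Doob's inequality for the reversed martingale $Q_n(\cdot,A_k)$ gives:

$$P\Big(\bigcup_{3k/2\le n\le3k}A_n\Big)\le P(A_k)/\gamma.\tag{3.2}$$

Put $p_j=P(A_{2^j})$. Using (3.2) once with $k=2^j$ and once with $n=2^j$, we see that (3.1) is equivalent to $\sum_jp_j<\infty$. In that case (3.2) and the Borel–Cantelli lemma show that only finitely many $A_n$ occur.

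If $k$ divides $n$, then $Q_n(\cdot,A_k)$ is the conditional expectation of an average of $n/k$ independent copies of $1_{A_k}$. Its variance is therefore at most $(k/n)P(A_k)$. Since $A_n\in\mathcal S_n$, it follows that:

$$\operatorname{Cov}(1_{A_{2^i}},1_{A_{2^j}})\le2^{-|i-j|/2}(p_ip_j)^{1/2}.$$

So the variance of $\sum_{j\le J}1_{A_{2^j}}$ is at most a constant times its mean. If $\sum_jp_j=\infty$, Chebyshev's inequality shows that a.s. infinitely many $A_n$ occur. □

**2.** Let $\xi_J$, for non-empty $J\subset\mathbf N$ with $|J|\le m$, be independent uniform variables, independent of the observations. A *randomized kernel* is a Borel function $g$ with values in $[-\infty,\infty)$ which defines an array

$$Y_e=g\big((X_i)_{i\in e},(\xi_J)_{\emptyset\ne J\subset e}\big)\tag{3.3}$$

not depending on the order in which $e$ is listed. It is an *ordinary kernel* if it does not involve the $\xi_J$. We put:

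$$U_n(g)=U_n(Y)=\binom nm^{-1}\sum_{e\subset[n]}Y_e,\qquad I(g)=\liminf_nU_n(g).$$

The number $I(g)$ is a.s. constant by the Hewitt–Savage argument. It equals $EY_e$ whenever this expectation exists.

We call $g$ *adherent to $B$* if, almost surely and for every $n$, the finite array $(Y_e)_{e\subset[n]}$ lies in the closure of

$$\big\{(h(X_e,\theta))_{e\subset[n]}\ \big|\ \theta\in B\big\}.$$

The approximating parameter may depend on the sample. Clearly $U_n(g)\le h_n^*(B)$ a.s. for such $g$.

We shall use the following inclusion–exclusion identity. If $(y_e)$ is a real array, $\Sigma(D)=\sum_{e'\subset D}y_{e'}$, and the finite set $A$ is disjoint from $e$, then:

$$y_e=\sum_{J\subset e}(-1)^{m-|J|}\,\Sigma(A\cup J).\tag{3.4}$$

**Theorem 3.2 (The Limit of the Maximum)**

*Let $B_1\supset B_2\supset\cdots$ be analytic subsets of $\Theta_0$, possibly all equal, and suppose that $H=\inf_jH(B_j)<\infty$. Then $I(g)\le H$ for every randomized kernel adherent to all $B_j$. If $H>-\infty$, then some real-valued randomized kernel adherent to all $B_j$ satisfies $U_n(g)\to H$ a.s.*

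**Proof.** The first assertion is clear. Suppose that $H$ is finite.

*Step 1: Permuted maximizers.* By Section 2, $\liminf_nh_n^*(B_j)\ge H$ a.s. for every $j$. Choose $j_n\to\infty$ so slowly that the events $\Omega_n=\{h_n^*(B_{j_n})>H-1/j_n\}$ have probability tending to one. The Jankov–von Neumann selection theorem (see [11]) gives on $\Omega_n$ a universally measurable $\theta_n\in B_{j_n}$ with $h_n(\theta_n)>H-1/j_n$. Then $h_n(\theta_n)\to H$ in probability.

Let $X^n$ be an independent uniform permutation of $(X_1,\dots,X_n)$. Put $Y^n_e=h(X^n_e,\theta_n)$ on $\Omega_n$, and $Y^n_e=0$ elsewhere. The pair $(X^n,Y^n)$ is exchangeable on $[n]$, and $X^n$ has law $\mu^n$.

Fix $0<2\varepsilon\le L$ and $j$ with $H(B_j)<H+\varepsilon$. For large $n$ we have $\theta_n\in B_j$ and $h_n(\theta_n)>H-\varepsilon$ on $\Omega_n$. Integrating (2.6) gives:

$$\limsup_nP\{\max_{k_1\le l\le n}|U_l(Y^n)-U_n(Y^n)|>L\}\le C\Big(\frac{2\varepsilon}L+P\{\sup_{l\ge k}h_l^*(B_j)>H+\varepsilon\}\Big).$$

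Letting $k\to\infty$ and then $\varepsilon\downarrow0$, we conclude that for every $L>0$:

$$\lim_{k\to\infty}\limsup_nP\{\max_{k\le l\le n}|U_l(Y^n)-H|>L\}=0.\tag{3.5}$$

*Step 2: The limiting array.* Apply (3.4) to $Y^n$ with $|A|=k$. Up to sign, each of the $2^m$ terms has the law of $\binom lmU_l(Y^n)$ for some $l\in[k,k+m]$. Hence (3.5) shows that $(Y^n_e)_n$ is tight in $\mathbf R$.

Along a subsequence, the finite-dimensional laws of $(X^n,Y^n)$ converge to those of an infinite exchangeable pair $(X,Y)$. Here $X$ is i.i.d. with law $\mu$, and $Y$ is real. By (3.5) and the portmanteau theorem, $U_l(Y)\to H$ a.s.

*Step 3: Adherence.* Fix $r$ and $j$, and metrize the compact cube $K=[-\infty,\infty]^{\binom rm}$. For $x\in S^r$ and $y\in K$, let $D(x,y)$ be the distance from $y$ to $\{(h(x_e,\theta))_{e\subset[r]}\mid\theta\in B_j\}$.

The function $D$ is universally measurable in $x$ and 1-Lipschitz in $y$. Thus $x\mapsto D(x,\cdot)$ is a bounded measurable map into the separable space $C(K)$, and it can be approximated in $L^1(\mu^r)$ by continuous maps. The first marginal is always $\mu^r$, so the expectations of $D$ converge along our subsequence. Since $D(X^n,Y^n)=0$ on $\Omega_n$ for large $n$, we get $D(X,Y)=0$ a.s.

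*Step 4: Representation.* By the Aldous–Hoover theorem ([10], Chapter 7), the exchangeable pair $(X,Y)$ has the law of

$$X_i=f_1(\xi_\emptyset,\xi_{\{i\}}),\qquad Y_e=f_2((\xi_J)_{J\subset e}).$$

Here all $\xi_J$ are independent and uniform, $f_1$ and $f_2$ are Borel, and $f_2$ is invariant under relabeling of $e$.

For almost every value of $\xi_\emptyset$ the conditional law of $X_i$ is $\mu$, by the law of large numbers, and the conclusions of Steps 2 and 3 hold conditionally. Fix such a value. By disintegration, realize $\xi_{\{i\}}$ as a function of $X_i$ and a new independent uniform variable. This puts $Y$ in the form (3.3). □

**3.** We next ask when ordinary kernels are enough. Two lemmas are needed.

**Lemma 3.3**

*Let $g$ be a real-valued randomized kernel adherent to the analytic sets $B_1,B_2,\dots$, with array $Y$. Let $\Psi$ be a real Borel function of $(y_e)_{e\subset[k]}$ with $E|\Psi(Y)|<\infty$, and let $\varepsilon>0$. Then there is a real-valued ordinary kernel, adherent to all $B_j$, whose array $Y'$ satisfies $E\Psi(Y')^-<\infty$ and $E\Psi(Y')\ge E\Psi(Y)-\varepsilon$.*

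**Proof.** Assume first that $\mu$ has no atoms. Regard each $\xi_J$ as a sequence of fair binary digits. The variables $X_i$ and $\xi_J$ with indices in $[n]$ then take values in a compact metric space $W_n$. Let $\nu^n_0$ be their law. Let $D_n\subset W_n$ be the universally measurable set on which the adherence conditions for $[n]$ hold for all $j$. Then $\nu_0^n(D_n)=1$.

We shall choose symmetric Borel functions $\varphi_1,\varphi_2,\dots$ with values in $\{0,1\}$, defined on tuples of length at most $m$. Let $\nu_r^n$ be the law obtained on replacing the first $r$ digits of each $\xi_J$ by $\varphi_1(X_J),\dots,\varphi_r(X_J)$. For finite $r$ it is bounded by a multiple of $\nu_0^n$, so $\nu^n_r(D_n)=1$.

*One digit.* We claim that $\varphi_r$ can be chosen so that $\int\Phi\,d\nu_r^n$ is as close as we wish to $\int\Phi\,d\nu_{r-1}^n$, simultaneously for finitely many $n$ and $\Phi\in L^1(\nu_0^n)$.

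Divide $[0,1]$ into $N$ equal cells, and attach an independent fair bit to every set of cells. Let $\varphi_r(x_J)$ be the bit of the set of cells occupied by $x_J$. Let $\bar\Phi(x,b)$ be the conditional mean of $\Phi$ under $\nu_{r-1}^n$, given the sample $x$ and the vector $b$ of $r$-th digits. The difference of the two integrals is $\int Z\,d\mu^n$, where

$$Z(x)=\bar\Phi\big(x,(\varphi_r(x_J))_J\big)-\operatorname{ave}_b\bar\Phi(x,b).$$

Now $|Z(x)|\le2\max_b|\bar\Phi(x,b)|$, which is integrable. Moreover $Z(x)Z(x')$ has mean zero over the bits whenever the $2n$ coordinates of $x$ and $x'$ lie in different cells. By dominated convergence, the second moment of $\int Z\,d\mu^n$ tends to zero as $N\to\infty$. This proves the claim.

*All digits.* By the Vitali–Carathéodory theorem there is an upper semicontinuous function $v\le\Psi(Y)$ on $W_k$, bounded above, with $\int v\,d\nu_0^k>E\Psi(Y)-\varepsilon$. After $\varphi_s$ has been chosen, for $s\ge m$, select a compact $K_s\subset D_s$ with $\nu_s^s(K_s)>1-1/s$. By the claim we can keep, at every stage $r$, the finitely many strict inequalities:

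$$\int v\,d\nu_r^k>E\Psi(Y)-\varepsilon,\qquad\nu_r^s(K_s)>1-1/s\quad(m\le s\le r).$$

As $r\to\infty$, the laws $\nu_r^n$ converge weakly to the law $\nu_\infty^n$ under which $\xi_J=(\varphi_r(X_J))_{r\ge1}$. Substituting these functions in $g$ gives an ordinary kernel.

By the portmanteau theorem the displayed inequalities hold for $\nu_\infty$ with $\ge$ in place of $>$. The first gives the assertions about $\Psi$. Adherence on $[s]$ implies adherence on $[n]$ for $n\le s$, so the second gives $\nu_\infty^n(D_n)\ge1-1/s$ for all $s\ge n$. Thus the ordinary kernel is adherent.

*Atoms.* For general $\mu$ write $X_i=q(T_i)$, where $q$ is the quantile function and the $T_i$ are uniform. The preceding argument gives an adherent kernel $g'(t_1,\dots,t_m)$. Adherence on $m+1$ points forces $g'$ to be a.e. constant, in each variable separately, on every interval which $q$ maps to an atom. Off these intervals $q$ is injective. Hence $g'$ is a.e. a symmetric Borel function of $q(t_1),\dots,q(t_m)$. □

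Write $[y]_c=(-c)\vee(y\wedge c)$.

**Lemma 3.4**

*Let $B$ be analytic, and suppose that $\limsup_n\sup_{\theta\in B}|h_n(\theta)|<c<\infty$ a.s. Then $U_n(g)\to I(g)\in(-c,c)$ a.s. for every randomized kernel $g$ adherent to $B$. Moreover $E[U_l(g)]_c\to I(g)$ as $l\to\infty$, uniformly over all such $g$.*

**Proof.** Put $A_k=\{\sup_{l\ge k}\sup_{\theta\in B}|h_l(\theta)|>c\}$, so that $P(A_k)\to0$. We have $|U_l(g)|\le\sup_{\theta\in B}|h_l(\theta)|$ a.s. The array (3.3) defines a family of order $m$ with a single member, so the first assertion follows from Theorem 2.3.

On $\{|U_n(g)|\le c\}$ apply (2.7) to this family, with $L=2c$ and $F=\{\sigma\mid\sigma\omega\notin A_k\}$. For $k_1\le l\le n$ we get:

$$\big|\mathbf E_n[U_l(g)(\sigma\omega)]_c-U_n(g)(\omega)\big|\le2c(C+1)\,Q_n(\omega,A_k)^{1/2}.$$

Integrating and letting $n\to\infty$ yields $|E[U_l(g)]_c-I(g)|\le2c(C+1)P(A_k)^{1/2}$ for $l\ge k_1$. Neither this bound nor $k_1$ depends on $g$. □

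**Theorem 3.5**

*In Theorem 3.2, suppose that one of the following conditions holds for some $j$:*

$$E\,h_k^*(B_j)^+<\infty\quad\text{for some }k\ge m,\tag{3.6}$$

$$\limsup_n\sup_{\theta\in B_j}|h_n(\theta)|<\infty\quad\text{a.s.}\tag{3.7}$$

*Then $H$ is the supremum of $I(g)$ over the ordinary kernels adherent to all the sets $B_i$. Under (3.6) it is also the supremum of $\int g\,d\mu^m$ over the integrable ones. Here $\sup\emptyset=-\infty$.*

**Proof.** We may assume that $H$ is finite. Let $Y$ be the array given by Theorem 3.2.

(3.6): The variable $U_k(Y)\le h_k^*(B_j)$ has an integrable positive part. By the reversed martingale theorem and truncation, $U_n(Y)\to EU_k(Y)$ a.s. Hence $U_l(Y)$ is integrable with mean $H$ for all $l\ge k$. By (3.4) each $Y_e$ is integrable, and so $EY_e=H$. Lemma 3.3 with $\Psi(y)=y_{[m]}$ gives an ordinary adherent kernel $g'$ with $H-\varepsilon\le\int g'\,d\mu^m=I(g')\le H$.

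(3.7): By Lemma 3.4 choose $c$ and $k$ such that $|E[U_k(g)]_c-I(g)|\le\varepsilon$ for all adherent $g$. Lemma 3.3 with $\Psi(y)=[U_k(y)]_c$ gives an ordinary adherent kernel $g'$ with $I(g')\ge H-3\varepsilon$. □

## 4. Consistency and uniform convergence theorems

**1.** We follow the terminology of [15]. Put $h=-\infty$ for $\theta\in\Theta\setminus\Theta_0$, and define:

$$I(\theta)=\liminf_nh_n(\theta),\qquad\beta=\sup_{\theta\in\Theta_0}I(\theta),\qquad M=\{\theta\in\Theta_0\mid I(\theta)=\beta\}.$$

Functions $\hat\theta_n:\Omega\to\Theta_0$ form a sequence of *approximating maximums* if $\liminf_nh_n(\hat\theta_n)\ge\beta$ a.s. Such sequences exist, since $\liminf_n h_n^*(\Theta_0)\ge\beta$ a.s. The model is *S-consistent* if, for every such sequence, a.s. all accumulation points in $\Theta$ belong to $M$.

Let $B_j(\theta)$ be the set of points of $\Theta_0$ at distance less than $1/j$ from $\theta$. Then $\bar H(\theta)=\inf_jH(B_j(\theta))$. A kernel is *adherent at $\theta$* if it is adherent to every $B_j(\theta)$.

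**Theorem 4.1 (Consistency of U-Process Models)**

*Suppose that $\beta$ is finite. The following statements are equivalent:*

(4.1) *The model is S-consistent.*

(4.2) *For every $\theta\in\Theta\setminus M$, condition (3.1) holds for some $B_j(\theta)$ and some $c<\beta$.*

(4.3) *For every $\theta\in\Theta\setminus M$ we have $\bar H(\theta)<\infty$, and $I(g)<\beta$ for every randomized kernel $g$ adherent at $\theta$.*

*Moreover, for every $\theta\in\Theta$:*

(4.4) *If $\beta\le\bar H(\theta)<\infty$, then some sequence of approximating maximums converges to $\theta$ a.s.*

(4.5) *If $h(x,\cdot)$ is upper semicontinuous at $\theta$ for $\mu^m$-a.e. $x$, then $\bar H(\theta)$ equals either $I(\theta)$ or $+\infty$.*

**Proof.** (4.1)–(4.3): As in [15], S-consistency is equivalent to $\bar H<\beta$ on $\Theta\setminus M$. We recall the argument, which uses no integrability.

Outside one null set, $\limsup_nh_n^*(V\cap\Theta_0)=H(V\cap\Theta_0)$ for all $V$ in a countable base of $\Theta$. So a.s. every accumulation point $\theta$ of approximating maximums satisfies $\bar H(\theta)\ge\beta$. Conversely, let $\bar H(\theta)\ge\beta$. For a.e. $\omega$ there are $n_1<n_2<\cdots$ and points of $B_j(\theta)$ at which $h_{n_j}>\beta-1/j$. Inserting these points in any sequence of approximating maximums makes $\theta$ an accumulation point.

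The equivalence with (4.2) now follows from Theorem 3.1. The equivalence with (4.3) follows from Theorem 3.2, because a finite $\bar H(\theta)$ is attained by a kernel adherent at $\theta$.

(4.4): By Theorem 2.3, $\liminf_nh_n^*(B_j(\theta))\ge\beta$ a.s. for all $j$. Thus the largest $j\le n$ with $h_n^*(B_j(\theta))>\beta-1/j$ eventually exists, and it tends to infinity. Choose $\hat\theta_n$ in this set with $h_n(\hat\theta_n)>\beta-1/j$.

(4.5): Every kernel adherent at $\theta$ satisfies $Y_e\le h(X_e,\theta)$ a.s., so that $I(g)\le I(\theta)\le\bar H(\theta)$. Apply Theorem 3.2. □

**Remark 4.1**

Suppose that $\beta$ is finite and the semicontinuity in (4.5) holds at every point outside $M$. Then the model is S-consistent if and only if $\bar H<\infty$ outside $M$. For U-processes of finite order this replaces the domination hypothesis in Theorem 3.3 of [15] by a condition which is also necessary.

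**2.** We turn to uniform convergence. Let $g$ be a real symmetric Borel function on $(S\times\{0,1\})^m$, so that each observation carries a label. We say that the model *shatters* $g$ if, for every $n$, for $\mu^n$-a.e. $x$, and for *every* $a\in\{0,1\}^n$, the array

$$\big(g((x_i,a_i)_{i\in e})\big)_{e\subset[n]}$$

lies in the closure of $\{(h(x_e,\theta))_{e\subset[n]}\mid\theta\in\Theta_0\}$. Let $g_0$ and $g_1$ be the kernels on $S^m$ obtained by giving all points the label $0$, respectively $1$.

**Theorem 4.2 (The Uniform Strong Law for U-Processes)**

*Let $h$ be real-valued. The following statements are equivalent:*

(4.6) *The function $I$ is bounded on $\Theta_0$, and $\sup_{\theta\in\Theta_0}|h_n(\theta)-I(\theta)|\to0$ a.s.*

(4.7) *The series $\sum_n n^{-1}P\{\sup_{\theta\in\Theta_0}|h_n(\theta)|>c\}$ converges for some $c$, and $I(g_0)=I(g_1)$ for every kernel $g$ shattered by the model.*

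**Proof.** Apply Theorem 3.1 to the kernels $\pm h$. It shows that the series condition is equivalent to $\limsup_n\sup_\theta|h_n(\theta)|<c$ a.s. for some finite $c$. This follows from (4.6), so we assume it throughout.

Give the observations independent fair labels. Let $N_s$ be the number of $X_1,\dots,X_n$ with label $s$, and let $h_n^s$ be the U-process formed from them. We show that (4.6) and the second part of (4.7) are both equivalent to:

$$\sup_\theta|h_n^1(\theta)-h_n^0(\theta)|\to0\quad\text{a.s.}\tag{4.8}$$

(4.6)⇔(4.8): One direction is clear. Assume (4.8), and put $I_l(\theta)=E[h_l(\theta)]_c$. By Lemma 3.4, $I_l\to I$ uniformly, so $I$ is bounded and Borel. Integrating out the observations with label $0$, on the event that $N_0,N_1\ge m$, we get:

$$E\sup_\theta\big|[h_n^1(\theta)]_c-I_{N_0}(\theta)\big|\le E\sup_\theta\big|[h_n^1(\theta)]_c-[h_n^0(\theta)]_c\big|\to0.$$

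Hence $\sup_\theta|h^1_n-I|\to0$ in probability. By Theorem 2.3, applied to the kernels $\pm(h-I)$, the sequence $\sup_\theta|h_n-I|$ converges a.s. to a constant. The observations with label $1$ are themselves i.i.d. with law $\mu$, so this constant is zero.

(4.8)⇒(4.7): Let $g$ be shattered. Then $g_0$ and $g_1$ are adherent to $\Theta_0$, so their U-statistics converge by Lemma 3.4. Compute the U-statistic of $g_s$ from the points with label $s$. By shattering, the two values differ by at most $\sup_\theta|h_n^1-h_n^0|$. Hence $I(g_0)=I(g_1)$.

(4.7)⇒(4.8): Fix $0<\eta<1$, and define on $\{0,1\}^m$ the nowhere vanishing function:

$$w(a)=\eta+2^m1_{\{a=(1,\dots,1)\}}-2^m1_{\{a=(0,\dots,0)\}}.$$

Consider the model $\tilde h((x,a),\theta)=w(a)h(x,\theta)$ for the labeled observations. Its U-process is

$$\tilde h_n=\eta h_n+\alpha_1h_n^1-\alpha_0h_n^0,\qquad\alpha_s=2^m\binom{N_s}m\Big/\binom nm\to1\ \text{ a.s.},$$

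so it satisfies (3.7).

Let $\tilde g$ be an ordinary kernel adherent to this model. It is finite a.e., and we take it real-valued. Every labeling of $[n]$ has positive probability, so $g=\tilde g/w$ is shattered by the original model. By Lemma 3.4 and (4.7):

$$I(\tilde g)=\eta I(g)+I(g_1)-I(g_0)\le\eta c.$$

Theorem 3.5 now gives $\lim_n\sup_\theta\tilde h_n\le\eta c$. Hence $\limsup_n\sup_\theta(h_n^1-h_n^0)\le2\eta c$ a.s. Let $\eta\downarrow0$ and interchange the labels to obtain (4.8). □

**Remark 4.2**

(1) If $\sup_\theta|h(\cdot,\theta)|$ is integrable, the series condition holds automatically. The uniform strong law then fails if and only if the model shatters a kernel with $\int g_0\,d\mu^m\ne\int g_1\,d\mu^m$.

(2) For $m=1$ the series condition is equivalent to integrability of the envelope, by the strong law and the Borel–Cantelli lemma. If $\int g_0\,d\mu<\int g_1\,d\mu$, then $A=\{g_0<s,\ g_1>t\}$ has positive measure for some $s<t$. Almost every finite sample from $A$ is then shattered at the levels $s$ and $t$. This is the obstruction found by Talagrand [17], whose theorem also covers classes that are not jointly measurable.

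## 5. Examples of application and concluding remarks

**1.** The first example shows that Theorem 2.3 fails for the general permutation averages in (4.9) of [15], even when each kernel is bounded.

**Example 5.1**

Let the $X_i$ be uniform on $[0,1)$, and put:

$$\phi_k=k^{1/2}\,1\{(X_1+\dots+X_k)\bmod1<k^{-1/2}\}.$$

Let $\phi_{k,n}$ be its average over the permutations of $[n]$. For $n\le k$ this is $\phi_k$, which vanishes with probability $1-k^{-1/2}$. For $n=k+1$ it is an average of $k+1$ pairwise independent variables with mean one. Doob's inequality gives $E\sup_{n>k}(\phi_{k,n}-1)^2\le4k^{-1/2}$. Hence a.s. $\sup_n|\phi_{k,n}-1_{\{n>k\}}|\to0$ as $k\to\infty$ through the powers of two.

Take $h(\cdot,j)=\phi_{4^j}-\phi_{2\cdot4^j}$ for $j\ge1$. Each $h_n(j)$ is a bounded reversed martingale with limit zero. As $j\to\infty$, its difference from $1\{4^j<n\le2\cdot4^j\}$ tends to zero uniformly in $n$. Thus $\sup_jh_n(j)$ has upper limit $1$ and lower limit $0$ almost surely.

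**2.** The next example shows that the randomization in Theorem 3.2 cannot be removed in general.

**Example 5.2**

Let $\mu$ be uniform on $[0,1]$, and let $m=3$. Put $\zeta(x)=\sum_j4^{-j}/|x-r_j|$, where $r_j$ runs over the rationals in $[0,1]$, and redefine $\zeta=1$ on the null set where the sum is infinite. Then $\zeta^{1/2}$ is integrable, while $\zeta$ is integrable on no interval.

Let $\theta$ run over the countably many $\pm1$-valued step functions with rational jumps. For $x\le y\le z$ put $h(x,y,z,\theta)=-\zeta(z)\theta(x)\theta(y)$. Let $N_k$ be the number of sample points below $X_k$, and let $T_k$ be the sum of $\theta$ over these points. Then:

$$\binom n3h_n(\theta)=\frac12\sum_{k\le n}\zeta(X_k)\,(N_k-T_k^2).$$

The Marcinkiewicz strong law gives $\sum_{k\le n}\zeta(X_k)=o(n^2)$, so $\limsup_n h_n^*(\Theta_0)\le0$. Signs which alternate along the ordered sample give $h_n^*(\Theta_0)\ge0$. Thus $H(\Theta_0)=0$.

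Let $g$ be an ordinary adherent kernel. Adherence on four points shows that a.e. $g=-\zeta(z)b(x,y)$, where $b=\pm1$ is symmetric and $b(x,y)b(y,u)b(x,u)=1$. Fixing a typical $u$, we get $b(x,y)=a(x)a(y)$ for a Borel function $a=\pm1$. The displayed formula therefore applies with $a$ in place of $\theta$.

The continuous function $A(t)=\int_0^ta$ is bounded away from zero on some interval, and $\max_k|T_k/n-A(X_k)|\to0$ a.s. Since $\zeta$ is not integrable on that interval, $U_n(g)\to-\infty$. So *every* ordinary adherent kernel has $I(g)=-\infty$, although the maximum converges to zero.

**3.** For $m=1$, any shattered kernel with $g_0\ne g_1$ on a set of positive measure destroys the uniform law, since the labels may be interchanged where $g_1<g_0$. For $m\ge2$ the limits themselves must be compared.

**Example 5.3**

Let $\mu$ be uniform on $[0,1]$, let $\theta$ run over the finite subsets of $[0,1]$, and let $b$ be a fixed Borel function with values $\pm1$. Put $h(x,y,\theta)=1_\theta(x)b(y)+1_\theta(y)b(x)$.

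The kernel $g((x,a),(y,a'))=a\,b(y)+a'b(x)$ is shattered, and $g_0\ne g_1$ on a set of positive measure. Here $I(g_0)=0$ and $I(g_1)=2\int b\,d\mu$. On the other hand:

$$\sup_\theta|h_n(\theta)|=2\Big|\frac1n\sum_{i\le n}b(X_i)\Big|+O(1/n).$$

So the uniform law holds exactly when $\int b\,d\mu=0$.

**4.** Theorem 2.3 also applies outside U-statistics. If the indices $[G_n:G_{n-1}]$ are at most $r$, then every family (2.1) is regular, with $n'=n-1$ and $\kappa=r^{1/2}$. For instance, let $\{f_\theta\}$ be a countable family of real measurable functions on the circle. For almost every $x$,

$$\sup_\theta\,2^{-n}\sum_{i<2^n}f_\theta(x+i2^{-n})$$

either has upper limit $+\infty$ or converges in $[-\infty,\infty)$. For one integrable function, convergence is Jessen's theorem [9].

**5.** Two questions are left open. We do not know whether ordinary kernels always give the supremum in Theorem 3.2 when $m=2$. Also, Theorem 4.1 concerns all approximating maximums at once. An exact maximizer may be consistent when these are not, and that weaker property is not characterized here.
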